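# Dense families and coverings of solid Bishop-Phelps cones given by an equation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A Bishop-Phelps cone given by an equation is the set on which the norm agrees with a fixed functional of norm one. We call it solid if it has an interior point. Ha and Jahn renormed every infinite dimensional Banach space so that one such cone is solid. We prove that, for $0<\varepsilon\le1$, changing the norm by a factor of at most $1+\varepsilon$ suffices to make the union of the solid cones dense, with each of them containing a ball of radius $\varepsilon/16$ about a unit vector. The order $\varepsilon$ cannot be improved in general. The new norm has property $\beta$, so the constant $3+\varepsilon$ in Partington's renorming theorem drops to $1+\varepsilon$.

The solid cones can even be made to cover the space, with radius $\varepsilon^2/100$, if its density character $\kappa$ satisfies $\kappa^{\aleph_0}=\kappa$ and it has a fundamental biorthogonal system or contains $l_1(\kappa)$. This applies to $l_\infty$, $L^\infty_{[0,1]}$ and $l_2(\mathfrak c)$. For infinite dimensional reflexive spaces, and more generally weakly Lindelöf determined ones without a copy of $c_0$, such a covering exists for some equivalent norm exactly when $\kappa^{\aleph_0}=\kappa$.

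## 1. Introduction

A continuous linear functional $\ell$ on a real Banach space $X$ determines the Bishop-Phelps cone (BP cone)
$$C(\ell):=\{x\in X:\ell(x)\ge\|x\|\}.$$
When $\|\ell\|=1$, only equality is possible, and the cone is said to be *given by an equation*. Motivated by Slater type conditions, Ha and Jahn [10, Theorem 4.2] proved that every infinite dimensional Banach space has an equivalent norm for which some cone of this kind is *solid*, that is, has a nonempty interior.

**We ask how much of the space such cones can fill, how large their interiors can be, and how little the norm has to be changed.**

Renorming theory contains partial answers in a different language. Lindenstrauss' property $\beta$ [14] forces the solid cones to have a dense union and uniformly large interiors, compare [15]. Partington [17] obtained this property in every Banach space with distortion $3+\varepsilon$, and in superreflexive spaces with distortion $1+\varepsilon$. For further special cases, see [3] on separable Asplund spaces and [9] on $L^1_{[0,1]}$ and certain spaces of continuous functions. Jiménez Sevilla and Moreno [12] approximated any norm by norms that are locally linear at each point of a given countable set. In separable spaces this gives a dense union of solid cones, without a common bound for their size.

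As to coverings, Fonf [4, 5] proved that the solid cones cover every polyhedral Banach space; see [1] for incomplete spaces. His results also show that a separable Banach space can be renormed to have such a covering only if it is isomorphically polyhedral. In the nonseparable case, the closest construction known to us is due to De Bernardi, Russo and Somaglia [2]. For $|\Gamma|^{\aleph_0}=|\Gamma|$ they built a norm on $l_2(\Gamma)$, with distortion at most $\sqrt2$, whose ball tiles the space and has many flat faces.

**We obtain three main results.** Let $X$ be infinite dimensional with density character $\kappa$, and let $0<\varepsilon\le1$.

1. Property $\beta$ can always be achieved with distortion $1+\varepsilon$. The solid cones then have a dense union, and each contains a ball of radius $\varepsilon/16$ about a unit vector (Theorem 3.1). In $C_{[0,1]}$ and $L^\infty_{[0,1]}$, no radius above $\varepsilon$ is possible.
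2. Suppose that $\kappa^{\aleph_0}=\kappa$ and that $X$ has a fundamental biorthogonal system or contains $l_1(\kappa)$. Then, with the same distortion and with radius $\varepsilon^2/100$, the solid cones can be made to contain *every* point (Theorem 4.1 and Corollary 4.1).
3. If $X$ is weakly Lindelöf determined and does not contain $c_0$, then a covering exists for some equivalent norm if and only if $\kappa^{\aleph_0}=\kappa$ (Theorem 5.2).

Section 2 collects the basic facts on solid cones. Sections 3, 4 and 5 treat the three results in this order. Section 6 gives applications to norm attaining operators and to differentiability.

## 2. Solid BP cones given by an equation and property $\beta$

This section fixes the terminology and relates solid cones to boundaries and to property $\beta$.

From now on, $X$ is an infinite dimensional real Banach space with unit sphere $S_X$ and density character $\operatorname{dens}X$. Closed balls are written $B(x,r)$, and $\mathfrak c=2^{\aleph_0}$. "Contains" refers to isomorphic copies. If $\|\cdot\|'$ is a second norm, its BP cones are written $C'(\ell)$. A *boundary* is a subset $G$ of the closed dual unit ball such that each $x\in X$ satisfies $g(x)=\|x\|$ for some $g\in G$.

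**Definition 2.1.** A *solid cone* is a BP cone given by an equation that has a nonempty interior. It is *$r$-solid*, where $r>0$, if it contains $B(x,r)$ for some $x\in S_X$. The norm is *faceted* if the solid cones cover $X$.

For $\|\ell\|=1$, the cone $C(\ell)$ is solid exactly when $C(\ell)\cap S_X$ has interior points relative to the hyperplane $\ell^{-1}(1)$. Such sets are known as *true faces* of the unit ball.

**Lemma 2.1.** Let $\|\ell\|=1$ and $x\in\operatorname{int}C(\ell)$. If $\|g\|\le1$ and $g(x)=\|x\|$, then $g=\ell$. Consequently, a faceted norm has a boundary of cardinality at most $\operatorname{dens}X$.

*Proof.* The functional $\ell-g$ is nonnegative near $x$ and vanishes at $x$, so it is zero. Hence solid cones with different functionals have disjoint interiors, and there are at most $\operatorname{dens}X$ of them. If they cover $X$, their functionals form a boundary. □

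**Definition 2.2** ([14]). The norm has *property $\beta$ with constant $\rho\in[0,1)$* if there are $x_i\in X$ and $\ell_i\in X^*$ $(i\in I)$ such that
$$\|x\|=\sup_{i\in I}|\ell_i(x)|\quad(x\in X),\qquad \ell_i(x_i)>0,\qquad |\ell_j(x_i)|\le\rho\,\ell_i(x_i)\quad(j\ne i).$$

These conditions give $\|x_i\|=\ell_i(x_i)$ and $\|\ell_i\|=1$, so normalizing the $x_i$ yields the usual definition. The next lemma is essentially known, compare [15].

**Lemma 2.2.** In the situation of Definition 2.2, the following hold.

(i) Each cone $C(\pm\ell_i)$ is $\frac{1-\rho}{2}$-solid.

(ii) For all $x\in X$ and $s>0$ there is $z\in B(x,s)$ such that $B(z,s(1-\rho)/4)$ lies in one of these cones. In particular, the union of their interiors is dense.

(iii) There are no other solid cones.

*Proof.* We may assume that $\|x_i\|=\ell_i(x_i)=1$.

(i) If $\|y\|\le(1-\rho)/2$ and $j\neq i$, then $\ell_i(x_i+y)\ge(1+\rho)/2\ge|\ell_j(x_i+y)|$. Thus $x_i+y\in C(\ell_i)$. Moreover, $C(-\ell_i)=-C(\ell_i)$.

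(ii) Choose $i$ and a sign $\sigma$ with $\sigma\ell_i(x)\ge\|x\|-s(1-\rho)/2$, and put $z:=x+s\sigma x_i$. For $\|y\|\le s(1-\rho)/4$ and $j\ne i$,
$$\sigma\ell_i(z+y)\ge\|x\|+s\rho+\frac{s(1-\rho)}4\ge|\ell_j(z+y)|.$$
Hence $z+y\in C(\sigma\ell_i)$.

(iii) By (ii), the interior of any solid cone meets some $C(\pm\ell_i)$. Now apply Lemma 2.1. □

A norm is *polyhedral* if the unit ball of each finite dimensional subspace is a polytope. We shall use the following results of Fonf.

**Theorem 2.1** ([4, 5]; see also [6, Section 6]).

(i) A polyhedral norm on a Banach space is faceted.

(ii) An infinite dimensional polyhedral Banach space contains $c_0$.

(iii) A Banach space with a countable boundary has an equivalent polyhedral norm.

## 3. Dense families of solid BP cones in arbitrary Banach spaces

Here we strengthen [10, Theorem 4.2] without any further assumption on $X$, and we show that the resulting estimate has the right order.

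The proof uses a transfinite selection, as does Partington's [17]. The additional step is to enlarge each supporting functional in a direction that annihilates all earlier test vectors.

**Theorem 3.1.** Let $D>1$ and $\frac12(1+D^{-1/2})<\rho<1$. Then $X$ has a norm $\|\cdot\|'$ with
$$\|x\|\le\|x\|'\le D\|x\|\quad(x\in X)$$
that has property $\beta$ with constant $\rho$.

In particular, for $D=1+\varepsilon$ with $0<\varepsilon\le1$, the new norm can be chosen so that its solid cones are all $\varepsilon/16$-solid and their interiors have a dense union.

*Proof.* Put $M:=\sqrt D$, so that $(M+1)/\rho<2M$. Regard $\kappa:=\operatorname{dens}X$ as an initial ordinal, and let $(v_\alpha)_{\alpha<\kappa}$ be dense in $S_X$. Choose $g_\alpha\in S_{X^*}$ with $g_\alpha(v_\alpha)=1$.

We construct $f_\alpha\in X^*$ and $x_\alpha\in X$ by recursion. At step $\alpha$, let $E_\alpha$ be the closed span of $v_\alpha$ and all $x_\xi$ with $\xi<\alpha$. This subspace is finite dimensional or has density character less than $\kappa$. Hence some nonzero $h_\alpha\in X^*$ vanishes on it. By continuity, there is $t_\alpha>0$ such that
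$$f_\alpha:=g_\alpha+t_\alpha h_\alpha\quad\text{satisfies}\quad\|f_\alpha\|=M.$$
Choose $y_\alpha\in S_X$ with $M+f_\alpha(y_\alpha)\ge(M+1)/\rho$, and set $x_\alpha:=Mv_\alpha+y_\alpha$. Since $f_\alpha(v_\alpha)=1$,
$$f_\alpha(x_\alpha)\ge(M+1)/\rho.\tag{1}$$
If $\xi>\alpha$, then $h_\xi(x_\alpha)=0$, and therefore
$$|f_\xi(x_\alpha)|=|g_\xi(x_\alpha)|\le M+1.\tag{2}$$

Next, define $I\subset\kappa$ recursively by
$$\alpha\in I\iff |f_\xi(v_\alpha)|\le1/M\ \text{ for all }\xi\in I\text{ with }\xi<\alpha.$$
For $\xi<\alpha$, both in $I$, this gives
$$|f_\xi(x_\alpha)|\le M|f_\xi(v_\alpha)|+\|f_\xi\|\le1+M.\tag{3}$$

Put $\ell_\alpha:=Mf_\alpha$ and $\|x\|':=\sup_{\alpha\in I}|\ell_\alpha(x)|$. Clearly $\|x\|'\le D\|x\|$. If $\alpha\in I$, then $\|v_\alpha\|'\ge M$. If $\alpha\notin I$, then $\|v_\alpha\|'>1$ by the definition of $I$. Density and homogeneity yield $\|x\|'\ge\|x\|$ for all $x$. By (1)–(3), the family $(x_\alpha,\ell_\alpha)_{\alpha\in I}$ satisfies Definition 2.2 for the new norm.

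Finally, for $0<\varepsilon\le1$, concavity gives
$$1-(1+\varepsilon)^{-1/2}\ge(1-2^{-1/2})\varepsilon>\varepsilon/4.$$
So $\rho=1-\varepsilon/8$ is admissible for $D=1+\varepsilon$, and Lemma 2.2 completes the proof. □

Even for a single cone, the radius cannot in general be of a larger order.

**Proposition 3.1.** Let $X$ be $C_{[0,1]}$ or $L^\infty_{[0,1]}$, let $\varepsilon\ge0$, and let $\|\cdot\|'$ be a norm with $\|\cdot\|\le\|\cdot\|'\le(1+\varepsilon)\|\cdot\|$. If $(X,\|\cdot\|')$ has an $r$-solid cone, then $r\le\varepsilon$.

*Proof.* Suppose that the solid cone $C'(\ell)$ contains the new ball of radius $r$ about $x$, where $\|x\|'=1$. Put $s:=r/(1+\varepsilon)$ and fix $\eta>0$. One of the functions $\pm x$ exceeds $\|x\|-\eta$ on an interval in the first space, or on a set of positive measure in the second.

Choose $y$ with $\|y\|=s$ that takes the values $s$ and $-s$ at two points of this interval, respectively on two subsets of positive measure of this set. Then $\|x\pm y\|\ge\|x\|+s-\eta$ and $\|y\|'\le r$. Hence
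$$2=\ell(x+y)+\ell(x-y)=\|x+y\|'+\|x-y\|'\ge2\Big(\frac{1+r}{1+\varepsilon}-\eta\Big).$$
Letting $\eta\to0$ gives $r\le\varepsilon$. □

**Remark 3.1.** The case $\varepsilon=0$ shows that these two spaces have no solid cones in their usual norms, a question left open in [10, Remark 5.6]. This case also follows from the classical fact that both norms are nowhere Fréchet differentiable.

## 4. Coverings of nonseparable Banach spaces by solid BP cones

The supremum defining the norm of Theorem 3.1 need not be attained, so some points may lie in no solid cone. In this section we remove these exceptional points when $X^*$ contains a long enough weak* null family.

**Definition 4.1.** A *null family of length $\lambda$* is a family $(h_\gamma)_{\gamma\in\Gamma}$ in $S_{X^*}$ with $|\Gamma|=\lambda$ such that $\{\gamma:|h_\gamma(x)|>\eta\}$ is finite for all $x\in X$ and $\eta>0$.

For each $x$, only countably many of the numbers $h_\gamma(x)$ are then nonzero. We begin with two standard sources of null families. A biorthogonal system $(e_\gamma,e_\gamma^*)$ is *fundamental* if the span of the $e_\gamma$ is dense.

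**Lemma 4.1.** Let $\kappa=\operatorname{dens}X$. If $X$ has a fundamental biorthogonal system or contains $l_1(\kappa)$, then it has a null family of length $\kappa$.

*Proof.* A fundamental system has at least $\kappa$ members. Put $h_\gamma:=e_\gamma^*/\|e_\gamma^*\|$. Each $x$ lies within $\eta$ of a finite combination of the $e_\gamma$, and $|h_\gamma(x)|\le\eta$ for all indices outside that combination.

Now let the unit vectors $(u_\gamma)_{\gamma<\kappa}$ be equivalent to the canonical basis of $l_1(\kappa)$. Let $\mu$ be the uniform product probability on $\{-1,1\}^\kappa$, with coordinate functions $r_\gamma$. Since $L^\infty(\mu)$ is an injective Banach space, there is a bounded operator $T:X\to L^\infty(\mu)$ with $Tu_\gamma=r_\gamma$. Put $\varphi_\gamma(x):=\int r_\gamma\,Tx\,d\mu$. Bessel's inequality gives $\sum_\gamma\varphi_\gamma(x)^2<\infty$, while $\|\varphi_\gamma\|\ge\varphi_\gamma(u_\gamma)=1$. So the functionals $\varphi_\gamma/\|\varphi_\gamma\|$ form a null family. □

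**Lemma 4.2.** Let $(h_\gamma)$ be a null family, and let $V\subset X^*$ have a norm dense subset of cardinality at most $\nu$, where $\nu$ is infinite. Then at most $\nu$ indices satisfy $\operatorname{dist}(h_\gamma,V)<1/3$.

*Proof.* It suffices to show that, for fixed $\varphi\in X^*$, only finitely many indices satisfy $\|h_\gamma-\varphi\|<1/3$. For each such index, $|\varphi(x)|\le|h_\gamma(x)|+\|x\|/3$. If there were infinitely many, we would get $\|\varphi\|\le1/3$. Then $\|h_\gamma\|\le2/3$ for these indices, a contradiction. □

The next proof borrows two ideas. Spending a fresh coordinate at each step of a transfinite enumeration goes back to Klee [13] and is also used in [2]. Forcing a supremum to be attained by controlling weak* cluster points is standard in polyhedral renorming [6].

**Theorem 4.1.** Let $\lambda$ be an uncountable cardinal. Assume that $X$ has a null family of length $\lambda$ and a boundary of cardinality at most $\lambda$. Then, for $0<\varepsilon\le1$, there is a norm with
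$$\|x\|\le\|x\|'\le(1+\varepsilon)\|x\|\quad(x\in X)$$
and with the following properties.

(i) It has property $\beta$ with constant $1-\varepsilon^2/50$. Hence all its solid cones are $\varepsilon^2/100$-solid.

(ii) Its solid cones cover $X$.

(iii) If the original norm is strictly convex, then every BP cone given by an equation in $(X,\|\cdot\|')$ is contained in a solid one.

*Proof.* Put $M:=1+\varepsilon$ and let $(h_\gamma)$ be the null family. List the boundary as $(g_\alpha)_{\alpha<\lambda}$ so that **each element occurs uncountably often**. We construct distinct indices $\gamma_\alpha$, vectors $x_\alpha$ and functionals
$$\ell_\alpha=g_\alpha+t_\alpha h_{\gamma_\alpha},\qquad\|\ell_\alpha\|=M,\qquad\varepsilon\le t_\alpha\le3.\tag{4}$$
Functionals of this form satisfy
$$|\ell_\alpha(x)|\le\|x\|+3|h_{\gamma_\alpha}(x)|\quad(x\in X).\tag{5}$$

*Choice of $\ell_\alpha$.* Suppose that all steps $\xi<\alpha$ are complete. Put
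$$V_\alpha:=\operatorname{span}\big(\{g_\alpha\}\cup\{\ell_\xi:\xi<\alpha\}\big).$$
Choose $\gamma_\alpha$ different from all earlier indices and such that
$$\operatorname{dist}(h_{\gamma_\alpha},V_\alpha)\ge1/3,\qquad h_{\gamma_\alpha}(x_\xi)=0\quad(\xi<\alpha).\tag{6}$$
This is possible because, by Definition 4.1 and Lemma 4.2, at most $\max\{|\alpha|,\aleph_0\}<\lambda$ indices are excluded.

Take $t_\alpha>0$ with $\|g_\alpha+t_\alpha h_{\gamma_\alpha}\|=M$. The triangle inequality gives $M-1\le t_\alpha\le M+1$, so (4) holds. Since $g_\alpha\in V_\alpha$, we also have
$$\operatorname{dist}(\ell_\alpha,V_\alpha)\ge\varepsilon/3.\tag{7}$$

*Choice of $x_\alpha$.* Take $y\in S_X$ with $\ell_\alpha(y)\ge M-\varepsilon^2/80$. By (5), the set
$$N:=\{\xi<\alpha:|\ell_\xi(y)|>1+\varepsilon/2\}$$
is finite. Let $Z:=\bigcap_{\xi\in N}\ker\ell_\xi$, with $Z=X$ if $N$ is empty. By the Hahn-Banach theorem, $\|\ell_\alpha|_Z\|$ is the distance from $\ell_\alpha$ to $\operatorname{span}\{\ell_\xi:\xi\in N\}$. So (7) provides a unit vector $z\in Z$ with $\ell_\alpha(z)\ge\varepsilon/4$. Set
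$$x_\alpha:=y+\frac\varepsilon4z.$$
Then $\|x_\alpha\|\le M$ and
$$\ell_\alpha(x_\alpha)\ge M-\frac{\varepsilon^2}{80}+\frac{\varepsilon^2}{16}=M+\frac{\varepsilon^2}{20}.\tag{8}$$
This completes the recursion.

We claim that
$$|\ell_\xi(x_\alpha)|\le M\quad(\xi\ne\alpha).\tag{9}$$
With $y$ and $N$ taken from step $\alpha$, there are three cases.

- If $\xi\in N$, then $|\ell_\xi(x_\alpha)|=|\ell_\xi(y)|\le M$.
- If $\xi<\alpha$ and $\xi\notin N$, then $|\ell_\xi(x_\alpha)|\le1+\varepsilon/2+M\varepsilon/4\le M$.
- If $\xi>\alpha$, then (6) at step $\xi$ gives $|\ell_\xi(x_\alpha)|=|g_\xi(x_\alpha)|\le M$.

*The new norm.* Define $\|x\|':=\sup_{\alpha<\lambda}|\ell_\alpha(x)|$, so that $\|x\|'\le M\|x\|$. For a given $x$, uncountably many $\alpha$ satisfy $g_\alpha(x)=\|x\|$, whereas only countably many satisfy $h_{\gamma_\alpha}(x)\ne0$. Therefore
$$\text{for each }x\in X\text{ there is }\alpha\text{ with }\ell_\alpha(x)=\|x\|.\tag{10}$$
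In particular, $\|x\|'\ge\|x\|$.

(i) This follows from (8), (9) and Lemma 2.2, because
$$\frac{M}{M+\varepsilon^2/20}=1-\frac{\varepsilon^2}{20M+\varepsilon^2}\le1-\frac{\varepsilon^2}{50}.$$
The solid cones of the new norm are precisely the cones $C'(\pm\ell_\alpha)$.

(ii) We must show that the supremum defining $\|x\|'$ is attained. If $\|x\|'=\|x\|$, this is (10). If $\|x\|'>\|x\|$, then by (5) only finitely many $\alpha$ satisfy
$$|\ell_\alpha(x)|>\tfrac12(\|x\|+\|x\|').$$
So the supremum is attained again. In this second case, $x$ lies in only finitely many solid cones.

(iii) Let $K$ be a BP cone given by an equation for the new norm. That norm is additive on $K$.

We first check that every finite set $\{k_1,\dots,k_n\}\subset K$ lies in a solid cone. By (ii), the sum of its elements lies in a solid cone $C'(\ell)$. Thus $\sum_j\ell(k_j)=\sum_j\|k_j\|'$, which forces $\ell(k_j)=\|k_j\|'$ for each $j$.

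Suppose that $\|k_0\|'>\|k_0\|$ for some $k_0\in K$. Only finitely many solid cones contain $k_0$. If each of them missed a point of $K$, these points together with $k_0$ would form a finite set lying in no solid cone. Hence one of them contains $K$.

Otherwise the two norms agree on $K$, so the original norm is additive on $K$. By strict convexity, $K$ lies in a ray, and (ii) applies. □

**Corollary 4.1.** Let $\kappa=\operatorname{dens}X$ satisfy $\kappa^{\aleph_0}=\kappa$. If $X$ has a fundamental biorthogonal system or contains $l_1(\kappa)$, then the conclusions of Theorem 4.1 hold for every equivalent norm taken as the original one.

*Proof.* The cardinal $\kappa$ is uncountable, and $|X|\le\kappa^{\aleph_0}=\kappa$. Choosing one supporting functional for each point gives a boundary of cardinality at most $\kappa$. Lemma 4.1 supplies the null family. □

**Example 4.1.** (a) Corollary 4.1 applies to $l_p(\Gamma)$ for $1\le p<\infty$ and infinite $\Gamma$ with $|\Gamma|^{\aleph_0}=|\Gamma|$.

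(b) It applies to $l_\infty(\Gamma)$ for every infinite $\Gamma$. This space has density character $2^{|\Gamma|}$, and an independent family of $2^{|\Gamma|}$ subsets of $\Gamma$ yields a copy of $l_1(2^{|\Gamma|})$. It also applies to $L^\infty_{[0,1]}$ and to $C_{[0,1]}^*$, which have density character $\mathfrak c$ and contain $l_1(\mathfrak c)$.

Every space in (a) and (b) contains some $l_p$ with $p<\infty$. By Theorem 2.1(ii), none has an equivalent polyhedral norm.

(c) Every Banach space $Y$ is isometric to a 1-complemented subspace of a space with a faceted norm. (For property $\beta$ alone, see [9].) Take $X=Y\oplus_1l_1(\lambda)$, where $\lambda$ is infinite and $\lambda^{\aleph_0}=\lambda\ge|Y|$. Apply Theorem 4.1 with the coordinate functionals of $l_1(\lambda)$. They vanish on $Y$, so (5) shows that the norm of $Y$ is unchanged. The canonical projection $P$ onto $Y$ satisfies $\|Px\|'=\|Px\|\le\|x\|\le\|x\|'$.

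## 5. Coverings by solid BP cones and the density character of the space

We now turn to necessary conditions. The first characterization carries Fonf's countable boundary criterion over to nonseparable spaces, with faceted norms in place of polyhedral ones.

**Theorem 5.1.** Let $\kappa=\operatorname{dens}X$, and assume that $X$ has a fundamental biorthogonal system or contains $l_1(\kappa)$. Then $X$ has an equivalent faceted norm if and only if it has an equivalent norm with a boundary of cardinality at most $\kappa$.

*Proof.* Necessity is Lemma 2.1. Sufficiency follows from Theorem 2.1 if $\kappa=\aleph_0$, and from Lemma 4.1 and Theorem 4.1 otherwise. □

To make this condition explicit, we need lower bounds for the size of a boundary. The Cantor scheme in the next proof is the usual one for open graphs on Polish spaces.

**Lemma 5.1.** If a separable Banach space $Y$ has a boundary of cardinality less than $\mathfrak c$, then it has a countable boundary.

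*Proof.* Let $\mathcal F$ be the family of maximal convex subsets of $S_Y$. By Zorn's lemma, it covers $S_Y$. Separating $F\in\mathcal F$ from the open unit ball and using maximality, we obtain $\ell_F\in S_{Y^*}$ with $F=S_Y\cap\ell_F^{-1}(1)$. The functionals $\ell_F$ form a boundary, so it suffices to show that $\mathcal F$ is countable.

For $F\in\mathcal F$, take a dense sequence $(u_n)_{n\ge1}$ in $F$ and put $u_F:=\sum_n2^{-n}u_n\in F$. A functional of norm at most one that equals 1 at $u_F$ equals 1 on all of $F$. It follows that
$$\|u_F+u_{F'}\|<2\quad(F\ne F').\tag{11}$$
Indeed, otherwise a supporting functional at $u_F+u_{F'}$ would equal 1 on $F\cup F'$, contrary to maximality. In particular, the points $u_F$ are distinct.

Suppose that $\mathcal F$ is uncountable. Let $P$ consist of those $u_F$ that are condensation points of $\{u_F:F\in\mathcal F\}$. By separability, only countably many points are omitted. Thus $P$ is nonempty and has no isolated points.

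We choose closed balls $B_s$ with centers in $P$, indexed by finite 0–1 sequences $s$. The radius of $B_s$ is positive and at most $2^{-|s|}$, and we require
$$B_{s0}\cup B_{s1}\subset B_s,\qquad\|a+b\|<2\quad(a\in B_{s0},\ b\in B_{s1}).$$
Given $B_s$, it suffices by (11) to take small balls about two distinct points of $P$ in its interior.

Along each infinite 0–1 sequence, the centers converge to a unit vector. The limits along two different sequences have a sum of norm less than 2, so they have no common supporting functional. Hence every boundary has at least $\mathfrak c$ elements, a contradiction. □

A Banach space is *weakly Lindelöf determined* (WLD) if and only if it has a fundamental biorthogonal system $(e_\gamma,e^*_\gamma)$ such that the $e_\gamma^*$ separate points and
$$\operatorname{supp}g:=\{\gamma:g(e_\gamma)\ne0\}$$
is countable for every $g\in X^*$. This class contains all weakly compactly generated spaces, hence all separable and all reflexive ones. Each WLD space has an equivalent strictly convex norm. For these facts, see [11, Chapter 5].

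**Proposition 5.1.** Let $X$ be WLD with $\operatorname{dens}X=\kappa$. If $X$ has a boundary $G$ with $|G|<\kappa^{\aleph_0}$, then $X$ contains $c_0$.

*Proof.* Suppose first that $\kappa^{\aleph_0}=\mathfrak c$. Restrict $G$ to a closed separable infinite dimensional subspace. By Lemma 5.1, this subspace has a countable boundary. By Theorem 2.1, it contains $c_0$.

Now suppose that $\kappa^{\aleph_0}>\mathfrak c$. Label $\kappa$ of the vectors $e_\gamma$ bijectively by the nonempty finite sequences in $\kappa$. For an infinite sequence $b$ in $\kappa$, let $A_b$ be the set of its nonempty finite initial segments.

Any infinite subset of $A_b$ determines $b$. Hence, for fixed $g\in G$, at most $\mathfrak c$ sequences $b$ have $A_b\cap\operatorname{supp}g$ infinite. Since $|G|\cdot\mathfrak c<\kappa^{\aleph_0}$, there is $b$ for which this intersection is finite for every $g\in G$.

Write the vectors labelled by $A_b$ as $e_1,e_2,\dots$, and let $Y$ be their closed span. It is infinite dimensional. The spaces
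$$W_n:=\{f\in Y^*:f(e_k)=0\text{ for all }k>n\}$$
are finite dimensional, and their union contains the boundary $\{g|_Y:g\in G\}$ of $Y$.

We finish with a device of Fonf. Let $N_n$ be a finite symmetric $(2^{-n}/3)$-net in the unit ball of $W_n$, and put
$$q(y):=\sup_{n\ge1}\,(1+2^{-n})\max_{f\in N_n}f(y)\qquad(y\in Y).$$
Clearly $q(y)\le2\|y\|$. If $y\ne0$, some $W_n$ contains a supporting functional at $y$, and so
$$q(y)\ge(1+2^{-n})(1-2^{-n}/3)\|y\|>\|y\|.$$
The terms of the supremum have upper limit at most $\|y\|$, so the supremum is attained. Thus $q$ is an equivalent norm on $Y$ with the countable boundary $\bigcup_n(1+2^{-n})N_n$. By Theorem 2.1, $Y$ contains $c_0$. □

**Theorem 5.2.** Let $X$ be WLD and contain no copy of $c_0$; for instance, let $X$ be reflexive. Put $\kappa=\operatorname{dens}X$. The following are equivalent.

(i) $\kappa^{\aleph_0}=\kappa$.

(ii) For some equivalent norm, the solid cones cover $X$.

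(iii) For every equivalent norm $\|\cdot\|$ and every $0<\varepsilon\le1$, there is a norm with $\|\cdot\|\le\|\cdot\|'\le(1+\varepsilon)\|\cdot\|$ in which each BP cone given by an equation is contained in an $\varepsilon^2/900$-solid cone.

*Proof.* (i)⇒(iii). Add to $\|\cdot\|$ a small positive multiple of an equivalent strictly convex norm. This gives a strictly convex norm between $\|\cdot\|$ and $(1+\varepsilon/3)\|\cdot\|$. Apply Corollary 4.1 to it with $\varepsilon/3$ in place of $\varepsilon$, and use $(1+\varepsilon/3)^2\le1+\varepsilon$.

(iii)⇒(ii). By the Hahn-Banach theorem, each point belongs to a BP cone given by an equation.

(ii)⇒(i). By Lemma 2.1, the faceted norm has a boundary of cardinality at most $\kappa$. Proposition 5.1, applied to that norm, gives $\kappa^{\aleph_0}\le\kappa$. □

Thus $l_2(\mathfrak c)$ has an equivalent faceted norm, while $l_2$ and $l_2(\aleph_\omega)$ have none. The space $l_2(\aleph_1)$ has one if and only if the continuum hypothesis holds.

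**Remark 5.1.** Under the continuum hypothesis, the equality $\kappa^{\aleph_0}=\kappa$ alone does not suffice in Corollary 4.1. Kunen's construction [16] then gives a Banach space $X$ of density character $\aleph_1=\mathfrak c$ whose weak topology is hereditarily Lindelöf.

Suppose that an equivalent norm on $X$ were faceted. The functionals of its solid cones form a boundary. This boundary is not norm separable, because a norm separable boundary forces $X^*$ to be separable [8]. So there are $r>0$ and an uncountable $r$-separated set $G_0$ of such functionals, with $B(x_\ell,r)\subset C(\ell)$ and $\|x_\ell\|=1$ for $\ell\in G_0$.

For distinct $\ell,g\in G_0$, the functional $\ell-g$ is nonnegative on $B(x_\ell,r)$. Hence $g(x_\ell)\le1-r^2$, whereas $g(x_g)=1$. The points $x_\ell$ therefore form an uncountable weakly discrete set, which is impossible.

## 6. Applications

We close with two consequences of Theorem 3.1. Both hold for every infinite dimensional real Banach space $X$.

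**6.1. Application to norm attaining operators.** Lindenstrauss [14] proved that if $Y$ has property $\beta$, then for every Banach space $Z$ the norm attaining operators are dense among the bounded operators from $Z$ to $Y$. Theorem 3.1 therefore removes superreflexivity from Partington's almost isometric result [17].

**Corollary 6.1.** For every $\varepsilon>0$ there is a norm with $\|\cdot\|\le\|\cdot\|'\le(1+\varepsilon)\|\cdot\|$ such that, for every Banach space $Z$, the norm attaining operators from $Z$ to $(X,\|\cdot\|')$ are dense.

**6.2. Application to differentiability of norms.** Let $\mathcal N$ be the Baire space of equivalent norms on $X$, with uniform convergence on bounded sets. The following statement was proved in [7] for certain classes of spaces, including $l_1(\Gamma)$ and $l_\infty(\Gamma)$.

**Corollary 6.2.** The norms that are Fréchet differentiable on a dense $G_\delta$ subset of $X$ form a residual subset of $\mathcal N$.

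*Proof.* For $p\in\mathcal N$, $a\in X$ and $t>0$, put
$$\Delta_p(a,t):=\frac1t\sup_{\|y\|\le t}\big(p(a+y)+p(a-y)-2p(a)\big).$$
By convexity, $p$ is Fréchet differentiable at $a$ exactly when $\inf_{t>0}\Delta_p(a,t)=0$.

Let $U_n$ consist of the norms $p$ for which there are $t>0$ and $A\subset B(0,n+1)$ with the following two properties: every point of $B(0,n)$ is within $1/n$ of a point of $A$, and $\sup_{a\in A}\Delta_p(a,t)<1/n$.

The set $U_n$ is open, since the same $t$ and $A$ work for all norms near $p$. By Lemma 2.2(ii), it contains every norm with property $\beta$. So it is dense by Theorem 3.1.

Let $p\in\bigcap_nU_n$. Each set $O_k:=\{a:\inf_t\Delta_p(a,t)<1/k\}$ is open. It contains the sets $A$ associated with all $n\ge k$, so it is dense. The norm $p$ is Fréchet differentiable on the dense $G_\delta$ set $\bigcap_kO_k$. □

## Conclusion

In every infinite dimensional Banach space, an arbitrarily small change of the norm produces uniformly solid BP cones given by an equation whose union is dense. Whether they can cover the space depends on its density character, and this dependence is determined completely for WLD spaces without $c_0$. We have not characterized the existence of a covering among all Banach spaces. We also do not know whether the order $\varepsilon^2$ in Theorem 4.1 can be raised to $\varepsilon$.
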